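# Average partial effects in sparse clustered Logit: minimax rates with cluster-level controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sparsity is needed to estimate a Logit average partial effect from $G$ i.i.d. clusters of fixed size $m\ge2$. The model has one individual-level covariate, whose values within a cluster are bounded and separated, and $p$ cluster-level controls, of which $s$ matter. We assume $s\ge m$, $p\ge G\vee s^{2+c}$ and $s\log p\ll G$. Suppose the controls are word indicators, independent given a latent topic and with frequencies at least of order $1/s$. Under arbitrary within-cluster dependence, the minimax rate is then $G^{-1/2}+(s\log p/G)^{\lfloor m/2\rfloor}$. The square-root sparsity condition of Chiang (2018) therefore has the best possible exponent for clusters of two or three. For larger clusters the exponent improves, but only at even sizes. Conditionally independent outcomes would replace $\lfloor m/2\rfloor$ by $(m+1)/2$, so cluster robustness can cost a power of $G$. If the controls satisfy only a fourth-moment condition, the cluster-robust threshold for $s\log p$ is $G^{1/2}$ when $m\le3$ and $G^{3/4}$ when $m\ge4$.

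## 1. Introduction

Average partial effects (APEs) are the usual way to report a binary response model. Chiang (2018) develops root-$G$ inference for APEs in a sparse Logit model whose outcomes may be arbitrarily dependent within each of $G$ small clusters. Even with bounded regressors, that theory needs $s\log p=o(G^{1/2})$, where $p$ counts the covariates and $s$ the relevant ones. The cluster size affects only the constants.

This paper asks how far that condition can be relaxed by any method. We study one individual-level covariate that takes separated values within each cluster, together with many cluster-level controls. In this model the cluster size determines the exponent in the sparsity condition. Table 1 summarizes the answer.

**Table 1.** Root-$G$ estimation is possible if and only if $s\log p\lesssim G^a$, with $a$ as shown. The first two rows assume word frequencies at least of order $1/s$. Section 5 gives the full conditions.

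| Cluster size $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Word indicators, arbitrary dependence | 1/2 | 1/2 | 3/4 | 3/4 | 5/6 | 5/6 |
| Word indicators, conditional independence | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 |
| Four moments, arbitrary dependence | 1/2 | 1/2 | 3/4 | 3/4 | 3/4 | 3/4 |

## 2. Motivation: Threads, Posts and Rare Words

Chiang's application is the text regression of Wu (2018), in which forum posts are grouped into threads. Suppose a researcher wants the APE of a characteristic $D$ of a post, controlling for the words in the thread's title. Many words are too rare for their coefficients to be detected. Together they act like a small unobserved thread effect.

A thread with $m$ posts reveals the response curve, averaged over this effect, at $m$ values of $D$. The APE is the average slope at those values. Two models are therefore hard to tell apart if their curves cross at all $m$ values, and their APEs can still differ.

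The following heuristic explains the steps in Table 1. Perturb the coefficient of $D$ and the first $K$ cumulants of the thread effect. To first order, the curve changes by a multiple of
$$x(1-x)\{\operatorname{logit}(x)-Q(x)\},$$
where $x$ is the response probability and $Q$ is a polynomial of degree less than $K$. We can choose $Q$ to force $K$ crossings. The term in braces runs from $-\infty$ to $+\infty$, so it changes sign an odd number of times. When $K$ is even, one more crossing comes for free, and a post placed there does not separate the two models.

## 3. Background and Literature Review

### 3.1. Contributions

The main result is a matching pair of bounds under arbitrary within-cluster dependence, for word indicators whose minimum frequency is of order $1/s$ or smaller (Theorem 5.1). It identifies the role of the parity of $m$ and of the word frequency. Its lower bound holds even if the covariate distribution is known. A second result shows that heavy tails cap the benefit of larger clusters (Theorem 5.2).

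The cluster-robust estimator uses only the marginal Logit specification and needs no sparse auxiliary regressions. Its guarantee is uniform over bounded slopes, including slopes near zero, where the members of a cluster have almost identical response probabilities.

### 3.2. Relations to the Literature

High-dimensional APEs are studied by Wooldridge and Zhu (2020), Hirshberg and Wager (2018) and Chiang (2018), all at or below square-root sparsity. Cai and Guo (2017) and Cai, Guo and Ma (2023) give minimax lower bounds for confidence intervals on regression coefficients with independent observations. In Gaussian linear regression, knowing the design removes the square-root barrier (Javanmard and Montanari, 2018). Here it does not when $m\le3$.

Two lines of work are closest to ours. Davezies, D'Haultfœuille and Laage (2021) study fixed effects Logit with $m$ conditionally independent outcomes. They show that the data identify $m$ moments of a transformed effect, while the APE involves one more.

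The second line concerns orthogonality of higher order, which permits slower first stages. See Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024, 2026). Bonhomme, Jochmans, Newey and Weidner (2026) treat moment-condition models.

Our upper bound under conditional independence combines these two ideas and serves as a benchmark. To our knowledge, the cluster-robust rates, the parity effect and the matching lower bounds are new.

The lower bounds use two established devices: moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and mixing over sparse supports (Ingster, Tsybakov and Verzelen, 2010). Mukherjee, Pillai and Lin (2015) study signal detection in binary regression with rare covariates.

### 3.3. Notations

We write $\Lambda$ for the logistic function and $\|b\|_0$ for the number of nonzero entries of $b$. The symbol $\|\cdot\|_k$ is the $L_k$ norm of a random variable or the $\ell_k$ norm of a vector. The divided difference $f[y_1,\dots,y_k]$ equals $f^{(k-1)}/(k-1)!$ at some intermediate point.

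Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and on the constants $q,c_1,C_1$ below. Given $m$ and $q$, we fix $c_1>0$ small enough and $C_1$ large enough. The constant $c_0>0$ is then taken small enough.

### 3.4. Outline

Section 4 describes the model and the estimator, and Section 5 states the main results. Section 6 treats the first stage, and Section 7 concludes. Proofs are in the appendix.

## 4. An Overview

We observe $G$ i.i.d. copies of $(Y,D,W)$, with $Y\in\{0,1\}^m$, $D\in\mathbb R^m$ and $W\in\mathbb R^p$. The cluster size $m\ge2$ is fixed, and members are labelled in increasing order of $D_i$. The model and the target are
$$E[Y_i\mid D,W]=\Lambda(\theta D_i+V),\qquad V=\gamma_0+W'\gamma,\qquad \alpha=E\Big[\frac\theta m\sum_{i=1}^m\Lambda'(\theta D_i+V)\Big].$$
The *robust model* leaves the joint law of $Y$ given $(D,W)$ otherwise unrestricted. The *independent model* adds that $Y_1,\dots,Y_m$ are independent given $(D,W)$. Set
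$$K=2\lfloor m/2\rfloor\ \text{ in the robust model},\qquad K=m+1\ \text{ in the independent model}.$$

### 4.1. Estimation Procedure

The estimator interpolates the residuals within each cluster and differentiates the fitted curve. For trial values $(t,v)$ of $(\theta,V)$, define
$$h(\xi)=\int_0^\xi\frac{\Lambda'(tu+v)}{\Lambda'(v)}\,du,\qquad y_i=h(D_i),\qquad R_i=\frac{Y_i-\Lambda(tD_i+v)}{h'(D_i)}.$$
Let $Q$ be the polynomial of degree less than $m$ with $Q(y_i)=R_i$ for all $i$. The score for the APE is
$$A(t,v)=\frac1m\sum_{i=1}^m\frac{d}{d\xi}\Big\{\Lambda(t\xi+v)+h'(\xi)\,Q(h(\xi))\Big\}\Big|_{\xi=D_i}.$$
In the robust model, the score for the slope is
$$B(t,v)=\sum_{i\le K}\frac{R_i}{\prod_{j\le K,\,j\ne i}(y_i-y_j)}.$$
In the independent model we use the conditional Logit moment (Rasch, 1961; Chamberlain, 1980),
$$B(t,v)=Y_1(1-Y_2)e^{t(D_2-D_1)}-Y_2(1-Y_1).$$

Form three disjoint subsamples of $n=\lfloor G/3\rfloor$ clusters. Let $\mathbb E_n$ denote the average over the third.

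**Algorithm 4.1 (Interpolation estimator).**

1. From the first two subsamples, compute $\hat\theta\in[-C_1,C_1]$ and $\hat V=\hat V(W)$ as in Section 6.
2. In the robust model, let $\mathcal T=\{t:|t-\hat\theta|\le c_2|\hat\theta|\}$, where $c_2\le1/2$ is a sufficiently small constant. In the independent model, let $\mathcal T=[-2C_1,2C_1]$.
3. Let $\tilde\theta$ minimize $|\mathbb E_nB(t,\hat V)|$ over $\mathcal T$.
4. Report $\hat\alpha=\mathbb E_nA(\tilde\theta,\hat V)$.

## 5. Main Theoretical Results

Put $\epsilon=(s\log p/G)^{1/2}$. The first three assumptions are maintained in this section and the next.

**Assumption 5.1 (Parameters).** $|\theta|\le C_1$ and $EV^2\le C_1$.

**Assumption 5.2 (Within-cluster variation).** Almost surely, $|D_i|\le C_1$ for $i\le m$ and $D_{i+1}-D_i\ge c_1$ for $i<m$.

**Assumption 5.3 (Sparsity).** $\|\gamma\|_0\le s$, where $s\ge m$, $p\ge G\vee s^{2+c_1}$ and $\epsilon\le c_0$.

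The dependence between $D$ and $W$ is unrestricted. For $W$ we consider two alternatives.

**Assumption 5.4 (Word indicators).** $W\in\{0,1\}^p$, $\min_jEW_j\ge\pi$ and $\|\gamma\|_\infty\le C_1$. There is a discrete latent topic $Z$, each of whose values has probability at least $c_1$. Given $Z$, the $W_j$ are independent with means at most $1/2$.

**Assumption 5.5 (Moments).** For a fixed $q\ge4$, we have $\|b_0+W'b\|_q\le C_1\|b_0+W'b\|_2<\infty$ whenever $b_0\in\mathbb R$ and $\|b\|_0\le2s$.

Let $\mathfrak R=\inf_{\check\alpha}\sup_PE_P|\check\alpha-\alpha|$. The infimum is over all estimators, and the supremum is over the laws in the chosen model that satisfy the stated assumptions.

**Theorem 5.1 (Main result).** *Impose Assumption 5.4, and put $\lambda=\{\log p/(G\pi)\}^{1/2}$. Suppose $\pi\le c_0$ and $\lambda\le c_0$. In each of the two models,*
$$G^{-1/2}+\epsilon^2\lambda^{K-2}\ \lesssim\ \mathfrak R\ \lesssim\ G^{-1/2}+\epsilon^2(\epsilon\vee\lambda)^{K-2}.$$
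*Algorithm 4.1 attains the upper bound. The lower bound holds for a single known law of $(D,W)$. In particular, if $\pi\lesssim1/s$, then*
$$\mathfrak R\asymp\frac1{\sqrt G}+\frac{s\log p}{G}\Big(\frac{\log p}{G\pi}\Big)^{K/2-1}.$$
*If $\pi\asymp1/s$, this is $G^{-1/2}+(s\log p/G)^{K/2}$, and root-$G$ estimation is possible exactly when $s\log p\lesssim G^{1-1/K}$.*

**Theorem 5.2 (Finitely many moments).** *Impose Assumption 5.5. In each model, Algorithm 4.1 has risk $O(G^{-1/2}+\epsilon^{K\wedge q})$. This is the order of $\mathfrak R$ if $K=2$ or $K\ge q$. In particular, in the robust model with $q=4$, for every $m\ge2$,*
$$\mathfrak R\asymp G^{-1/2}+(s\log p/G)^{\lfloor m/2\rfloor\wedge2}.$$

Both theorems are proved in Appendix C.

**Remark 5.1.** The same bounds hold for the smallest worst-case expected length of a confidence interval with uniform coverage $0.95$. The upper bounds follow from Markov's inequality, and the lower bounds from Lemma E.3.

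**Remark 5.2.** Assumption 5.5 with $q=4$ follows from the eigenvalue and fourth-moment conditions of Chiang (2018). The lower bound in Theorem 5.2 refers to our class of laws, which does not impose the other conditions of that paper. For $K=2$, the least favorable controls are independent fair coins.

**Remark 5.3.** The separation in Assumption 5.2 cannot be dropped. If ties are allowed, the robust risk is at least of order $s\log p/G$ for every $m\ge2$ (Appendix C.2). So no cluster size improves the square-root exponent over all designs.

The estimator also has a normal approximation throughout the enlarged sparsity range.

**Theorem 5.3 (Bahadur representation).** *Consider any sequence of laws under Theorem 5.1 or 5.2 for which the second term of the upper bound is $o(G^{-1/2})$. Then*
$$\hat\alpha-\alpha=\mathbb E_n\big[A(\theta,V)-\alpha-\mu B(\theta,V)\big]+o_P(G^{-1/2}),\tag{5.1}$$
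*where $\mu=E\,\partial_tA(\theta,V)/E\,\partial_tB(\theta,V)$ if $\theta\neq0$, and $\mu=0$ if $\theta=0$. The summands are uniformly bounded and have mean zero.*

This follows from Theorem 6.1 below and Theorem B.1.

## 6. Nuisance Parameters

The second stage needs $\hat V$ to be accurate in $L_K$. Under Assumption 5.5, least squares gives what is needed. With rare words we add a correction for each word.

**Algorithm 6.1 (First stage).**

1. From each cluster of the first subsample, keep member 1 or member 2 with equal probability. Fit $\Lambda(tD_i+b_0+W'b)$ by least squares over $|t|\le C_1$, $b_0\in\mathbb R$ and $\|b\|_0\le s$, to within $1/n$ of the infimum of the average loss. Under Assumption 5.4, also require $\|b\|_\infty\le C_1$. Call the result $(\hat\theta,\bar\gamma_0,\bar\gamma)$, and put $\bar V=\bar\gamma_0+W'\bar\gamma$.
2. Under Assumption 5.5, set $\hat V=\bar V$ and stop.
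3. For each word $j$, let $H_j(b)$ be the average of $\Lambda(\hat\theta D_1+\bar V-\bar\gamma_j+b)-Y_1$ over the clusters of the second subsample with $W_j=1$.
4. If $H_j$ has a root farther than $2M(\epsilon\vee\lambda)$ from $\bar\gamma_j$, let $\hat\gamma_j$ be that root. Otherwise let $\hat\gamma_j=\bar\gamma_j$. Here $M$ is a sufficiently large constant. Set $\hat V=\bar\gamma_0+W'\hat\gamma$.

Define the first-stage error
$$r=|\hat\theta-\theta|\vee\big\|\,|\hat V-V|\wedge1\big\|_K,$$
where the norm integrates over a new cluster.

**Theorem 6.1.** *With probability $1-O(1/G)$, we have $r^K\lesssim\epsilon^2(\epsilon\vee\lambda)^{K-2}$ under the conditions of Theorem 5.1, and $r^K\lesssim\epsilon^{K\wedge q}$ under those of Theorem 5.2.*

The proof is in Appendix D. Step 1 searches over subsets, and we make no claim about computing time. By Theorem B.1, any first stage of the same accuracy can replace it.

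## 7. Conclusion

With cluster-level controls and separated covariate values, the exponent in the square-root sparsity condition is optimal for cluster-robust APE estimation exactly when $m\le3$. For rare words, each further pair of members raises it. Under four moments it stops at $3/4$.

When $K>2$, our bounds need not match if $\pi\gg1/s$ or $q>K$. Designs with many individual-level covariates are outside the upper bounds.

## Appendix A. Orthogonalization of the Score

Let $|t|\le2C_1$, $|\xi|\le C_1$, $v\in\mathbb R$ and $x=\Lambda(v)$. Then
$$\Lambda(t\xi+v)=\frac{xe^{t\xi}}{1-x+xe^{t\xi}},\qquad h'(\xi)=\frac{e^{t\xi}}{(1-x+xe^{t\xi})^2}\asymp1.$$
The nodes $y_i$ are therefore bounded and separated. So $A$ and $B$ are smooth functions of $(t,x,D)$ on a compact set that includes $x=0$ and $x=1$. In particular, $A$, $B$ and their partial derivatives in $(t,v)$ up to order two are uniformly bounded.

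**Lemma A.1.** *Let $\tau=|t|\vee|\theta|$ and $\delta=|V-v|\wedge1$. Then*
$$\Big|E[A(t,v)\mid D,W]-\frac\theta m\sum_i\Lambda'(\theta D_i+V)\Big|\lesssim\delta^{m+1}+\tau^{m-1}|\theta-t|.\tag{A.1}$$
*In the robust model, for some $J\gtrsim\Lambda'(v)\,t^{K-2}$,*
$$E[B(t,v)\mid D,W]=(\theta-t)J+O\big(\delta^K+\tau^{K-2}|\theta-t|\,\delta+\tau^{K-3}|\theta-t|^2\big).\tag{A.2}$$
*The last term is read as zero when $\tau=0$.*

*Proof.* **Step 1: Change of variable.** Put $y=h(\xi)$, $g_1(a)=1+(1-x)a$ and $g_2(a)=1-xa$. The definition of $h$ gives $\Lambda(t\xi+v)=x+x(1-x)ty$. Hence
$$\Lambda(t\xi+v)=xg_1(ty),\qquad1-\Lambda(t\xi+v)=(1-x)g_2(ty),\qquad h'(\xi)=(g_1g_2)(ty).$$
The functions $\log\Lambda$ and $\log(1-\Lambda)$ are 1-Lipschitz, so $g_1\asymp1$ and $g_2\asymp1$ between $0$ and $ty$. Also,
$$\frac{d\xi}{dy}=\frac{1-x}{g_1(ty)}+\frac{x}{g_2(ty)},\qquad \xi=y\,\psi(ty),\qquad\psi(a)=\int_0^1\frac{du}{(g_1g_2)(ua)}.\tag{A.3}$$

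Define
$$\phi(y;\theta,V)=\frac{\Lambda(\theta\xi+V)-\Lambda(t\xi+v)}{h'(\xi)},$$
so that $E[R_i\mid D,W]=\phi(y_i;\theta,V)$. We can write $\phi=\Phi(ty,\theta y,V)$ with
$$\Phi(a,b,V)=\frac{\Lambda(V+b\psi(a))-xg_1(a)}{(g_1g_2)(a)}.$$
Each partial derivative of $\Phi$ is bounded on the relevant range, uniformly in $x$ and $V$.

The $k$th derivative of $\phi$ in $y$ is $\phi^{(k)}=(t\partial_a+\theta\partial_b)^k\Phi$. For $1\le k\le m$ and all slopes between $t$ and $\theta$, this gives
$$|\partial_\theta\phi^{(k)}|+|\partial_V\partial_\theta\phi^{(k)}|\lesssim\tau^{k-1},\qquad|\partial_\theta^2\phi^{(k)}|\lesssim\tau^{k-2}.\tag{A.4}$$

**Step 2: Equal slopes.** With $z=e^{V-v}-1$, direct calculation gives
$$\phi(y;t,V)=\frac{\Lambda'(v)z}{1+z\{x+\Lambda'(v)ty\}}.$$
This function satisfies $\phi'=-t\phi^2$, so $\phi^{(k)}=k!(-t)^k\phi^{k+1}$. The definition of $\phi$ also gives $|\phi(y;t,V)|\lesssim\delta$. Therefore
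$$|\phi^{(k)}(y;t,V)|\lesssim\delta^{k+1}.\tag{A.5}$$

**Step 3: Proof of (A.1).** The polynomial $\bar Q=E[Q\mid D,W]$ interpolates $\phi(\cdot;\theta,V)$ at the nodes. The true curve $\Lambda(\theta\xi+V)$ minus the expected fitted curve equals $h'(\xi)(\phi-\bar Q)(h(\xi))$. Its derivative at $D_i$ is
$$h'(D_i)^2\,\phi[y_1,\dots,y_m,y_i]\prod_{j\ne i}(y_i-y_j).$$
This is $O(\sup|\phi^{(m)}|)$. Now apply (A.4) and (A.5) with $k=m$.

**Step 4: Proof of (A.2).** The left side of (A.2) is $\phi[y_1,\dots,y_K]$. Expand it to first order in the slope around $t$, and replace $V$ by $v$ in the linear term. By (A.4) and (A.5) with $k=K-1$, the error has the stated order.

Since $\partial_\theta\phi(y;t,v)=\Lambda'(v)\xi(y)$, the linear coefficient is $J=\Lambda'(v)\,\xi[y_1,\dots,y_K]$. Because $K$ is even, (A.3) gives
$$\xi^{(K-1)}(y)=(K-2)!\,t^{K-2}\Big\{\Big(\frac{1-x}{g_1}\Big)^{K-1}+\Big(\frac{x}{g_2}\Big)^{K-1}\Big\}\gtrsim t^{K-2}.\qquad\blacksquare$$

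## Appendix B. Main Results under High-level Assumptions

**Theorem B.1.** *Let Assumptions 5.1 and 5.2 hold. Let $(\hat\theta,\hat V)$ be any first stage that is independent of the third subsample and has $|\hat\theta|\le C_1$.*

1. *Given the first stage, $E|\hat\alpha-\alpha|\lesssim G^{-1/2}+r^K$.*
2. *Along any sequence of laws with $r^K=o_P(G^{-1/2})$, the representation (5.1) holds.*

*Proof.* Condition on the first stage. For $F\in\{A,B\}$ put $\bar F(t)=EF(t,\hat V)$, and let
$$\Gamma=\max_{F\in\{A,B\}}\ \sup_{|t|\le2C_1}|\mathbb E_nF(t,\hat V)-\bar F(t)|.$$
Any smooth $f$ on this interval satisfies $\sup|f|\le|f(0)|+\int|f'|$. Since $F$ and $\partial_tF$ are bounded, it follows that $E\Gamma\lesssim G^{-1/2}$.

**Step 1: The slope.** With $\tau=|\tilde\theta|\vee|\theta|$, we claim that
$$\tau^{m-1}|\tilde\theta-\theta|\lesssim r^K+\tau\Gamma.\tag{B.1}$$

In the independent model, write $\Lambda_i=\Lambda(\theta D_i+V)$. Then
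$$\bar B(t)=E\big[\Lambda_1(1-\Lambda_2)\{e^{t(D_2-D_1)}-e^{\theta(D_2-D_1)}\}\big].$$
So $\bar B(\theta)=0$ and $|\bar B(t)|\gtrsim|t-\theta|$. Hence $|\tilde\theta-\theta|\lesssim\Gamma$, which gives (B.1).

In the robust model we may assume that $r$ is below a small constant, since (B.1) is trivial otherwise. If $c_2|\hat\theta|\le r$, then $\tau\lesssim r$. The left side of (B.1) is then $O(r^m)$, and $m\ge K$.

If $c_2|\hat\theta|>r$, then $\theta\in\mathcal T$. By (A.2),
$$|\bar B(\tilde\theta)|\le|\bar B(\theta)|+2\Gamma\lesssim r^K+\Gamma.$$
In this case we also have $|\tilde\theta|\ge\tau/3$ and $|\tilde\theta-\theta|\le4c_2\tau$. Moreover, $E\Lambda'(\hat V)\ge E\Lambda'(V)-r\gtrsim1$. So (A.2) yields
$$|\bar B(\tilde\theta)|\ge\tau^{K-2}|\tilde\theta-\theta|\,(c-Cr-Cc_2)-Cr^K,$$
with constants $c,C>0$ that do not depend on $c_2$. For small $c_2$ we obtain $\tau^{K-2}|\tilde\theta-\theta|\lesssim r^K+\Gamma$. Multiplying by $\tau^{m-K+1}\lesssim\tau$ proves (B.1).

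**Step 2: Part 1.** By (A.1) and (B.1),
$$|\bar A(\tilde\theta)-\alpha|\lesssim r^K+\tau\Gamma.\tag{B.2}$$
Also $|\hat\alpha-\bar A(\tilde\theta)|\le\Gamma$. Taking expectations proves part 1.

**Step 3: Part 2.** Lemma A.1 with $v=V$, and the formula for $\bar B$ in the independent model, give $EA(\theta,V)=\alpha$ and $EB(\theta,V)=0$. They also give $|E\partial_tA(\theta,V)|\lesssim|\theta|^{m-1}$. For $\theta\ne0$, they show that $|E\partial_tB(\theta,V)|$ is at least of order $\theta^{K-2}$ in the robust model and of order one in the independent model. Thus $|\mu|\lesssim|\theta|$.

The argument used for $\Gamma$ shows that
$$\sup_t|(\mathbb E_n-E)\{F(t,\hat V)-F(t,V)\}|=O_P(rG^{-1/2}),\qquad\sup_t|(\mathbb E_n-E)\partial_tF(t,V)|=O_P(G^{-1/2}).$$
Hence, for any random $t$ with $t-\theta=o_P(1)$,
$$\mathbb E_nF(t,\hat V)=(\mathbb E_n-E)F(\theta,V)+\bar F(t)+o_P(G^{-1/2}).\tag{B.3}$$
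This applies to $t=\tilde\theta$, by (B.1) and $|\tilde\theta-\theta|\le2\tau$.

It suffices to treat two kinds of subsequence. If $\theta\to0$, then $\tau=o_P(1)$ and $\mu\to0$. So (B.2) and (B.3) give (5.1).

If $\theta$ is bounded away from zero, (B.1) gives $\tilde\theta-\theta=O_P(G^{-1/2})$. We have $|\bar F(\theta)-EF(\theta,V)|\lesssim r^K$ and $\bar F'(t)=E\partial_tF(\theta,V)+O(r+|t-\theta|)$. So for $t-\theta=O_P(G^{-1/2})$, equation (B.3) becomes
$$\mathbb E_nF(t,\hat V)=\mathbb E_nF(\theta,V)+(t-\theta)E\partial_tF(\theta,V)+o_P(G^{-1/2}).$$
With probability tending to one, $\mathbb E_nB(\cdot,\hat V)$ therefore changes sign on $\mathcal T$, and $\tilde\theta$ is a root. Solve the expansion for $F=B$ and substitute into the one for $F=A$. This gives (5.1). $\blacksquare$

## Appendix C. Proofs for Results in Section 5

The upper bounds follow from Theorems 6.1 and B.1, because $r$ is bounded on the exceptional event.

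For the lower bound $G^{-1/2}$, fix the design, set $V=0$ and take independent outcomes. Compare $\theta=0$ with $\theta=cG^{-1/2}$. The Kullback–Leibler divergence is $O(c^2)$, and the APEs differ by an amount of order $cG^{-1/2}$. Lemma E.3 applies for small $c$. It remains to obtain the other terms.

### C.1. Curves that cross at every member

**Lemma C.1.** *Let $\vartheta=1$ in the robust model and $\vartheta=0$ in the independent model. There are points $d_1<\dots<d_m$ in $[-1,1]$ and a vector $u^*\in\mathbb R^K$ such that*
$$\rho(\xi)=\vartheta\xi\Lambda'(\xi)+\sum_{k=1}^Ku_k^*\frac{\Lambda^{(k)}(\xi)}{k!}$$
*has a simple zero at each $d_i$, and $\sum_i\rho'(d_i)\ne0$.*

*Proof.* The ratio $\Lambda^{(k)}/\Lambda'$ is a polynomial in $\Lambda$ of degree exactly $k-1$. So we may take $\rho=\Lambda'\{\vartheta\xi-Q(\Lambda)\}$ for any polynomial $Q$ of degree less than $K$.

*Robust model.* For a small $b>0$ and $0\le j\le K$, put $e_j=(j-K/2)b$ and $x_j=\Lambda(e_j)$. Let $Q$ interpolate $L=\Lambda^{-1}$ at these $K+1$ points, with degree at most $K$. The points are symmetric about $1/2$, and $L$ is odd about $1/2$. Hence $Q$ is odd about $1/2$. Since $K$ is even, the degree of $Q$ is less than $K$.

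The resulting $\rho$ vanishes at every $e_j$. Since $L^{(K+1)}(1/2)>0$, there is $c>0$ such that, as $b\to0$,
$$\rho'(e_j)=\Lambda'(e_j)^2L[x_0,\dots,x_K,x_j]\prod_{l\ne j}(x_j-x_l)=cb^K\{(-1)^jj!(K-j)!+o(1)\}.$$
The beta integral gives
$$\sum_{j=0}^K(-1)^jj!(K-j)!=(K+1)!\int_0^1\{x^{K+1}+(1-x)^{K+1}\}\,dx>0.$$
Fix $b$ small enough. If $m=K+1$, use all the $e_j$. If $m=K$, omit $e_1$, at which $\rho'$ is negative.

*Independent model.* Take $d_m=1$, $d_i=ib$ for $i<m$, and $Q(x)=-\prod_i\{x-\Lambda(d_i)\}$. Let $b\to0$. If $m\ge3$, then $\sum_i\rho'(d_i)$ tends to $\Lambda'(1)^2\{\Lambda(1)-1/2\}^{m-1}$. If $m=2$, it tends to $\{\Lambda'(1)^2-\Lambda'(0)^2\}\{\Lambda(1)-1/2\}$. Both limits are nonzero. $\blacksquare$

### C.2. Lower bound in Theorem 5.1

Let the words be i.i.d. Bernoulli$(\pi)$, and let $D$ be nonrandom. Put
$$s_0=\lfloor s/(K-1)\rfloor,\qquad\omega=c_3\lambda,\qquad\eta=s_0\pi\omega^K.$$
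The constant $c_3\le1$ is fixed in Step 4, and no earlier constant depends on it. Then $\eta\le\epsilon^2$, and $\eta\asymp\epsilon^2\lambda^{K-2}$ once $c_3$ is fixed.

The $k$th cumulant $\kappa_k$ of a word equals $\pi+O(\pi^2)$. So $\kappa_k\ge\pi/2$ for $2\le k\le K$. This is the only use of $\pi\le c_0$, beyond $\pi\le1/2$.

**Step 1: Moving the cumulants.** Take $K-1$ disjoint groups of $s_0$ words, and let $N_l$ count the words of group $l$ that are present. For small $u\in\mathbb R^K$, define $z(u)$ near $(1,2,\dots,K-1)$ by
$$\sum_{l=1}^{K-1}(z_l^k-l^k)=u_k\,\omega^{K-k}\pi/\kappa_k,\qquad k=2,\dots,K.\tag{C.1}$$
At $(1,\dots,K-1)$, the Jacobian of the left side is a rescaled Vandermonde matrix. The multipliers of $u_k$ on the right are at most 2. By the inverse function theorem, $z(u)$ and its derivative are bounded on a ball whose radius depends only on $K$. Define
$$V_u=\eta u_1+\omega\sum_lz_l(u)(N_l-s_0\pi).$$
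This index uses at most $s$ words, has word coefficients $O(\lambda)$, and satisfies $EV_u^2\lesssim\epsilon^2$.

Let $f$ have bounded derivatives up to order $K+1$, and let $j$ be a word in group $l$. By symmetry within the group and Lemma E.2,
$$\partial_{z_l}Ef(V_u)=s_0\omega E[(W_j-\pi)f'(V_u)]=\sum_{k=2}^K\frac{s_0\kappa_k\omega^k\,kz_l^{k-1}}{k!}Ef^{(k)}(V_u)+O(\eta\omega).$$
By (C.1), $s_0\kappa_k\omega^k\sum_lz_l^k$ equals a constant plus $\eta u_k$. Also $Ef^{(k)}(V_u)=f^{(k)}(0)+O(\epsilon)$. The chain rule now gives
$$\partial_{u_k}Ef(V_u)=\eta\{f^{(k)}(0)/k!+O(\epsilon+\lambda)\},\qquad k=1,\dots,K,\tag{C.2}$$
where the case $k=1$ is immediate.

**Step 2: Matching the marginals exactly.** Fix $c_4>0$ so small that $z(c_4u)$ is defined whenever $\|u-u^*\|_2\le1$. Put $\theta_0=1$, $\theta_1=1+c_4\vartheta\eta$, and
$$\rho_u(\xi)=\frac{E\Lambda(\theta_1\xi+V_{c_4u})-E\Lambda(\theta_0\xi+V_0)}{c_4\eta}.$$
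Expand in the slope, and apply (C.2) to $\Lambda(\xi+\cdot)$ and $\Lambda'(\xi+\cdot)$. Uniformly over $|\xi|\le2$ and $\|w\|_2\le1$,
$$\rho_{u^*+w}(\xi)=\rho(\xi)+\sum_kw_k\Lambda^{(k)}(\xi)/k!+O(\epsilon+\lambda),\tag{C.3}$$
and the same holds after one differentiation in $\xi$.

Let $m_0=m\wedge K$, and restrict $w$ to its first $m_0$ coordinates. The matrix $T=(\Lambda^{(k)}(d_i)/k!)_{i,k\le m_0}$ is nonsingular, by the first sentence in the proof of Lemma C.1. By (C.3), the continuous map
$$w\mapsto w-T^{-1}\big(\rho_{u^*+w}(d_i)\big)_{i\le m_0}$$
sends the unit ball into a ball of radius $O(\epsilon+\lambda)$ about zero. Brouwer's theorem gives a fixed point $w$.

For $u=u^*+w$, the function $\rho_u$ vanishes at $d_1,\dots,d_{m_0}$. It is within $O(\epsilon+\lambda)$ of $\rho$ in $C^1[-2,2]$.

One point is left over when the model is robust and $m$ is odd. Since $d_m$ is a simple zero of $\rho$, the function $\rho_u$ has a zero within $O(\epsilon+\lambda)$ of it. Replace $d_m$ by that zero.

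Set $D=(d_1,\dots,d_m)$, $V^{(0)}=V_0$ and $V^{(1)}=V_{c_4u}$. The hypotheses $(\theta_H,V^{(H)})$, for $H=0,1$, give the same value of every $EY_i$. Their APEs satisfy
$$|\alpha_1-\alpha_0|=\frac{c_4\eta}{m}\Big|\sum_i\rho_u'(d_i)\Big|\gtrsim\eta.\tag{C.4}$$

**Step 3: Matching the joint law of the outcomes.** For $\mathbf y\in\{0,1\}^m$, let $\Pi_H(\mathbf y\mid v)$ be the law of independent outcomes with means $\Lambda(\theta_Hd_i+v)$. Put
$$\bar P(\mathbf y)=E\Pi_0(\mathbf y\mid V^{(0)}),\qquad\Xi(\mathbf y)=\bar P(\mathbf y)-E\Pi_1(\mathbf y\mid V^{(1)}).$$
Then $\bar P\gtrsim1$ and $\Xi=O(\epsilon)$. By Step 2, the signed measure $\Xi$ has total mass zero and zero one-dimensional marginals. Define the conditional laws of $Y$ by $P_0=\Pi_0$ and
$$P_1(\mathbf y\mid v)=\Pi_1(\mathbf y\mid v)+\Xi(\mathbf y)\frac{(1-|v|)_+}{E(1-|V^{(1)}|)_+}.$$
Since $\Pi_1\gtrsim1$ for $|v|\le1$, this is a probability law with the required Logit marginals. Both $P_H$ are Lipschitz in $v$, and both give $Y$ the unconditional law $\bar P$.

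In the independent model, $\theta_0=\theta_1=1$. Partial fractions in $e^v$ show that
$$\Pi_0(\mathbf y\mid v)\in\operatorname{span}\{1,\Lambda(d_1+v),\dots,\Lambda(d_m+v)\}.\tag{C.5}$$
Step 2 then forces $\Xi=0$. So the outcomes are conditionally independent under both hypotheses.

**Step 4: Hiding the words.** Draw the set $S$ of the $s_0(K-1)$ active words as in Lemma E.4, with $s_0$ blocks assigned to each group. Write $V_S$ for the resulting index under hypothesis $H$. Neither $\alpha_H$ nor $\bar P$ depends on $S$.

Under the reference law $P_*$, let $Y\sim\bar P$ be independent of $W$. The likelihood ratio of one cluster is $\ell_S=P_H(Y\mid V_S)/\bar P(Y)$. Therefore
$$E_*[\ell_S\ell_{S'}]=1+\sum_{\mathbf y}\frac{\operatorname{Cov}\{P_H(\mathbf y\mid V_S),P_H(\mathbf y\mid V_{S'})\}}{\bar P(\mathbf y)}.$$
Each covariance equals the covariance of the conditional means given $W_{S\cap S'}$. Changing one word moves either conditional mean by $O(\omega)$. The Efron–Stein inequality bounds both variances by $C\pi\omega^2|S\cap S'|$.

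For $G$ clusters, the cross moment is thus at most
$$\exp(CG\pi\omega^2|S\cap S'|)=p^{Cc_3^2|S\cap S'|}.$$
Choose $c_3$ small enough for Lemma E.4. Both mixtures are then within $1/8$ of $P_*^{\otimes G}$ in total variation. Lemma E.3 and (C.4) complete the proof. $\blacksquare$

For Remark 5.3, use the robust construction for two members, and make every further member an exact copy of one of them. Since $\rho'$ is positive at both points, (C.4) still holds.

### C.3. Lower bound in Theorem 5.2

If $K=2$, apply Appendix C.2 with $\pi=1/2$. This is allowed because $\kappa_2=\pi/2$ and $\lambda\le\epsilon$. Assumption 5.5 holds by Khintchine's inequality, and the resulting bound is $\epsilon^2$.

We now prove the bound $\epsilon^q$ for every $m$, using conditionally independent outcomes. This covers the case $K\ge q$ in both models. Fix $\theta=1$ and $D_i=d_i=i/m$, and let $\Pi(\mathbf y\mid v)$ be the corresponding product law. Put $\omega=c_3(\log p/G)^{1/2}$ and $\sigma=\omega\sqrt s=c_3\epsilon$, where $c_3\le 1$ is chosen below.

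**Step 1: Two laws for a rare shift.** Let $F_\sigma(u)=E\Lambda(u+\sigma N)$, with $N$ standard normal. Consider the $m+2$ functions of $u$
$$1,\qquad F_\sigma(d_1+u),\ \dots,\ F_\sigma(d_m+u),\qquad\sum_iF_\sigma'(d_i+u).$$
At $\sigma=0$ they are linearly independent. Indeed, as rational functions of $e^u$, the middle ones have distinct simple poles and the last has double poles.

So there are $m+2$ points of $[-1,1]$ at which the evaluation matrix has a bounded inverse for all small $\sigma$. Hence some signed measure on these points, of bounded total variation, integrates the functions to $(0,\dots,0,1)$.

Normalize its negative and positive parts to probability measures $\nu_0$ and $\nu_1$. They agree on the first $m+1$ functions. They differ on the last by an amount bounded away from zero.

**Step 2: The hypotheses.** Under hypothesis $H$, let $U\sim\nu_H$ with probability $\sigma^q$, and let $U=0$ otherwise. Draw a support $S$ of size $s$ as in Lemma E.4, with indicator vector $1_S$. Set
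$$W\mid U\sim N\big(U1_S/(s\omega),\,I_p\big),\qquad V=V_S=\omega1_S'W.$$
Then $V\mid U\sim N(U,\sigma^2)$. By Step 1 and (C.5), $Y$ has the same unconditional law $\bar P$ under both hypotheses, while $|\alpha_1-\alpha_0|\gtrsim\sigma^q$.

To check Assumption 5.5, note that $\|U\|_q\le\sigma$. This gives $\|U1_S'b/(s\omega)\|_q\le\|b\|_2$, and so $\|W'b\|_q\lesssim\|b\|_2$. On the other hand, $\|b_0+W'b\|_2\ge\|b\|_2$ and $|b_0|\le\|b_0+W'b\|_2+\|b\|_2$. Together these prove the required inequality.

**Step 3: Hiding the support.** Condition on $U_1,\dots,U_G$. For a cluster with $U=u$, let the reference law have $W\sim N(0,I_p)$, independent of
$$Y\sim\Pi^\sigma(\cdot\mid u):=E\Pi(\cdot\mid u+\sigma N).$$
Averaged over $U$, this reference law is the same under both hypotheses.

Put $I=|S\cap S'|$. A Gaussian change of measure gives
$$E_*[\ell_S\ell_{S'}]=e^{u^2I/(s\sigma^2)}\sum_{\mathbf y}\frac{\tilde E[\Pi(\mathbf y\mid V_S)\Pi(\mathbf y\mid V_{S'})]}{\Pi^\sigma(\mathbf y\mid u)}.$$
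Under $\tilde E$, the two indices are jointly normal with mean $u'=u(1+I/s)$, variance $\sigma^2$ and covariance $\omega^2I$.

Since $\Pi$ is Lipschitz, conditioning on the shared Gaussian component shows that each numerator equals $\Pi^\sigma(\mathbf y\mid u')^2+O(\omega^2I)$. The denominators are bounded below, and
$$\sum_{\mathbf y}\frac{\Pi^\sigma(\mathbf y\mid u')^2}{\Pi^\sigma(\mathbf y\mid u)}=1+O\big((u'-u)^2\big)=1+O(u^2I/s).$$
For the whole sample, the cross moment is therefore at most
$$\exp\Big\{CI\Big(G\omega^2+\frac{\sum_gU_g^2}{s\sigma^2}\Big)\Big\}.$$

Since $q\ge4$, Markov's inequality gives $\sum_gU_g^2\le8G\sigma^4$ with probability at least $7/8$. On that event the cross moment is at most $p^{9Cc_3^2I}$, and Lemma E.4 applies for small $c_3$.

After averaging over the $U_g$, each mixture is within $1/4$ of the common reference law in total variation. Lemma E.3 completes the proof. $\blacksquare$

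## Appendix D. Proofs for Results in Section 6

**Step 1: Prediction error.** The class fitted in step 1 of Algorithm 6.1 is a union of at most $p^s$ VC-subgraph classes of index at most $s+4$. Its log covering number at radius $1/(40n)$ is thus $O(s\log p)$; see van der Vaart and Wellner (1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). By Lemma E.1, with probability $1-O(1/G)$,
$$\sum_{i=1,2}E\{\Lambda(\hat\theta D_i+\bar V)-\Lambda(\theta D_i+V)\}^2\lesssim\epsilon^2.$$

Work on this event, and put $\Delta=\bar V-V$. We have $|\Lambda(u+a)-\Lambda(u)|\ge e^{-1}\Lambda'(u)(|a|\wedge1)$. Assumption 5.2 gives
$$\sum_{i=1,2}|(\hat\theta-\theta)D_i+\Delta|\gtrsim|\hat\theta-\theta|+|\Delta|.$$
Since $\Lambda'(\theta D_i+V)\asymp\Lambda'(V)$ and $E\Lambda'(V)^2\gtrsim1$, it follows that
$$|\hat\theta-\theta|\lesssim\epsilon,\qquad E[\Lambda'(V)^2(\Delta^2\wedge1)]\lesssim\epsilon^2.\tag{D.1}$$

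**Step 2: Index error.** Let $\Delta_1=\Delta/(\|\Delta\|_2\vee1)$. We claim that
$$E[\Delta_1^2(V^2+\Delta_1^2)]\lesssim E\Delta_1^2.\tag{D.2}$$
Under Assumption 5.5, this follows from the Cauchy–Schwarz inequality.

Under Assumption 5.4, condition on the topic. For centered linear forms $X_a,X_b$ in independent words, with coefficient vectors $a,b$,
$$E[X_a^2X_b^2]\le3EX_a^2\,EX_b^2+\sum_ja_j^2b_j^2\operatorname{Var}(W_j)\le EX_a^2\,(3EX_b^2+\|b\|_\infty^2).$$
The word coefficients of $V$ and $\Delta_1$ are bounded. Second moments within a topic are at most $1/c_1$ times the unconditional ones. Restoring the means therefore gives (D.2).

By (D.2), for a large constant $C$, at least half of $E\Delta_1^2$ comes from the event $\{V^2+\Delta_1^2\le C\}$. On that event, $\Delta_1^2\lesssim\Lambda'(V)^2(\Delta^2\wedge1)$. So (D.1) gives $\|\Delta\|_2\wedge1\lesssim\epsilon$. Since $\epsilon$ is small, $\|\Delta\|_2\lesssim\epsilon$.

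Under Assumption 5.5 we conclude that $\|\Delta\|_q\lesssim\epsilon$. This gives $r^K\lesssim\epsilon^{K\wedge q}$.

**Step 3: The roots.** Now impose Assumption 5.4, and put $\bar\lambda=\epsilon\vee\lambda$. Let $\Delta_{-j}=\Delta-(\bar\gamma_j-\gamma_j)W_j$. Within a topic, $\Delta_{-j}$ is independent of $W_j$. It equals $\Delta$ on the event $\{W_j=0\}$, which has probability at least $1/2$. Hence $E[\Delta_{-j}^2\mid W_j=1]\lesssim\epsilon^2$. The same argument gives $E[V^2\mid W_j=1]\lesssim1$.

Provided that $M\bar\lambda\le1$, the summands of $\pm H_j(\gamma_j\pm M\bar\lambda)$ thus have mean at least $cM\bar\lambda-C\epsilon$. For large $M$, this is at least $cM\bar\lambda/2$.

By the Chernoff bound, word $j$ occurs in at least $n\pi/2$ clusters of the second subsample, except with probability $e^{-n\pi/8}$. Given such a count, Hoeffding's inequality shows that $H_j$ has the wrong sign at one of the two points with probability at most $2\exp(-c'M^2n\pi\bar\lambda^2)$.

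Choose $M$ large and then $c_0$ small, so that both probabilities are $O(p^{-2})$. With probability $1-O(1/G)$, every increasing function $H_j$ then has its root within $M\bar\lambda$ of $\gamma_j$.

**Step 4: The corrected index.** On this event, coordinate $j$ changes only if $|\bar\gamma_j-\gamma_j|>M\bar\lambda$. For every $j$,
$$|\hat\gamma_j-\gamma_j|\le|\bar\gamma_j-\gamma_j|\wedge3M\bar\lambda.$$
Fix a topic, with word frequencies $\pi_j\le1/2$. Step 2 gives $\sum_j\pi_j(\bar\gamma_j-\gamma_j)^2\lesssim\epsilon^2$. The correction does not increase the variance of the index error. It changes the mean by at most
$$\frac{2}{M\bar\lambda}\sum_j\pi_j(\bar\gamma_j-\gamma_j)^2\lesssim\epsilon.$$
Rosenthal's inequality now gives, within each topic,
$$E|\hat V-V|^K\lesssim\epsilon^K+\sum_j\pi_j|\hat\gamma_j-\gamma_j|^K\lesssim\epsilon^2\bar\lambda^{K-2}.$$
Together with (D.1), this proves Theorem 6.1. $\blacksquare$

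## Appendix E. Technical Lemmas

**Lemma E.1** (from Györfi, Kohler, Krzyżak and Walk, 2002, Theorem 11.4). *Consider $n$ i.i.d. observations with responses in $[0,1]$. Suppose the regression function $f_0$ lies in a class $\mathcal F$ of $[0,1]$-valued functions. Let $\mathcal N$ bound the empirical $L_1$ covering numbers of $\mathcal F$ at radius $1/(40n)$. If $\hat f$ minimizes the average squared loss over $\mathcal F$ to within $1/n$, then for a universal $c>0$ and all $a>0$,*
$$P(\|\hat f-f_0\|_2^2>a+3/n)\le14\,\mathcal Ne^{-cna}.$$

**Lemma E.2** (Lytova and Pastur, 2009, Proposition 3.1). *Let $X$ be bounded and centered, with cumulants $\kappa_k$. Let $f$ have $K$ bounded continuous derivatives. Then*
$$\Big|E[Xf(X)]-\sum_{k=2}^K\frac{\kappa_k}{(k-1)!}Ef^{(k-1)}(X)\Big|\le C_KE|X|^{K+1}\sup|f^{(K)}|.$$

**Lemma E.3 (Le Cam's method).** *Consider two mixtures of sampling laws from the class, at total variation distance at most $1/2$. Suppose $\alpha=\alpha_H$ on every component of mixture $H$. Then $\mathfrak R\ge|\alpha_1-\alpha_0|/4$. Any interval with uniform coverage $0.95$ has worst-case expected length at least $0.4|\alpha_1-\alpha_0|$.*

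*Proof.* Integrate $|\check\alpha-\alpha_0|+|\check\alpha-\alpha_1|\ge|\alpha_1-\alpha_0|$ against the minimum of the two mixtures, which has mass at least $1/2$. For the second claim, under mixture 0 the interval contains both values with probability at least $0.95+0.45-1$. $\blacksquare$

**Lemma E.4 (Random supports).** *Let Assumption 5.3 hold, and let $1\le s'\le s$. Take $s'$ disjoint blocks of $\lfloor p/s'\rfloor$ indices. Let $S$ contain one uniformly chosen index from each block, independently across blocks. Suppose the likelihood ratios $L_S$ with respect to a reference law satisfy $E_*[L_SL_{S'}]\le p^{a|S\cap S'|}$, where $0\le a\le c_1/(4+2c_1)$. Then the mixture over $S$ is within $1/8$ of the reference law in total variation.*

*Proof.* For independent $S$ and $S'$, the overlap is binomial with $s'$ trials and success probability at most $2s/p$. Hence
$$1+\chi^2\le\exp(2s^2p^{a-1})\le\exp\big(2p^{-c_1/(4+2c_1)}\big).$$
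Since $p\ge G\ge c_0^{-2}$, we have $\chi^2\le1/16$ for small $c_0$. Total variation is at most $\sqrt{\chi^2}/2$. $\blacksquare$
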